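\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{mth}{Theorem}
\newtheorem*{mcor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Expe}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}

\title{Normal matrix ensembles at a rough hard edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the determinantal Coulomb gas confined to a bounded droplet of constant density and arbitrary shape. For every particle number $n$, the bulk terms of the free energy expansion turn out to be an upper bound for $\log Z_n$. If the droplet is a quasidisk, the deficit is comparable to the number of disks of radius $n^{-1/2}$ needed to cover the boundary, so it determines the Minkowski dimension. For the Koch snowflake the deficit is asymptotic to a power of $n$ times a positive periodic function of $\log n$. The main tool is an inequality with sharp constant for partition functions with arbitrary weights.
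\end{abstract}

\maketitle

\section{Introduction and main results}

A hard edge ensemble is obtained from the random normal matrix model by forbidding the eigenvalues to leave the droplet. Ameur \cite{A} found its boundary scaling limit for radially symmetric potentials, and noted that the method does not survive a singular point on the outer boundary. Cronvall and Wennman \cite{CW} have since removed the symmetry assumption for real-analytic boundaries. Cusps and double points are considered in \cite{AKMW}.

There is, however, no reason for a hard edge to be regular. The ensemble uses the potential only on the droplet, and every bounded set of the right area is the droplet of its own logarithmic potential. In physical terms, the system is a neutral plasma in a container which we are free to choose. In this article we ask how its partition function depends on the container when no smoothness is assumed.

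For the disk, the correction to the bulk free energy is a surface tension term of order $\sqrt n$ \cite{JMP}. We shall see that the correction has the same sign for all containers and all $n$, and that for a quasidisk its size is the covering number of the boundary at the interparticle distance. This is a Coulomb gas counterpart of the Weyl--Berry law for fractal drums \cite{By,BC,La}.

\subsection{Basic setup}
Write $dA=dxdy/\pi$, $|E|=\int_E dA$ and $\Delta=\d\bar\d$. Let $S\subset\C$ be a bounded Borel set with $|S|=1$, and put
$$Q(\zeta)=\int_S\log|\zeta-\eta|^2\,dA(\eta),\qquad I(S)=\frac12\int_S Q\,dA.$$
The \emph{hard edge ensemble} on $S$ is the Gibbs measure with partition function
$$Z_n(S)=\frac1{n!}\int_{S^n}\prod_{j<k}|\zeta_j-\zeta_k|^2\prod_{j=1}^n e^{-nQ(\zeta_j)}\,dA(\zeta_j).$$
If $S$ is the droplet of an external potential whose Laplacian equals $1$ on $S$, then that potential differs from $Q$ by a constant on $S$, and we recover the ensemble of \cite{A}.

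We define the \emph{surface term} $F_n(S)$ by
\begin{equation}\label{defF}
\log Z_n(S)=-n^2I(S)-\frac n2\log n+\frac n2\log 2\pi-F_n(S).
\end{equation}
The first three terms on the right are the known bulk terms \cite{AJ,SM}.

\subsection{The surface term}
We measure the boundary at scale $r$ in two ways. Let $\calN_S(r)$ be the least number of disks of radius $r$ which cover $\d S$, and let
$$\Theta_S(r)=\frac1{r^4}\int_S|D(\zeta,r)\setminus S|\,dA(\zeta).$$

\begin{mth}\label{T1}
There are absolute constants $c,C>0$ such that the following holds for every bounded Borel set $S$ with $|S|=1$ and every $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $F_n(S)\ge c\,\Theta_S(n^{-1/2})$.
\item If $\d S$ is connected, then $F_n(S)\le C\,\calN_S(n^{-1/2})$.
\end{enumerate}
\end{mth}

\begin{mcor}
(a) If $\liminf F_n(S)/\sqrt n<\infty$, then $S$ has finite perimeter.

(b) If $S$ is a quasidisk, then $F_n(S)\asymp\calN_S(n^{-1/2})$, with constants depending on $S$. In this case the upper and lower limits of $\log F_n(S)/\log\sqrt n$ are the upper and lower Minkowski dimensions of $\d S$, and $F_n(S)=O(\sqrt n)$ if and only if $\d S$ is rectifiable.
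\end{mcor}

For the standard self-similar example we obtain an asymptotic formula.

\begin{mth}\label{T2}
Let $S$ be the Koch snowflake with $|S|=1$, and let $\delta=\log4/\log3$. There is a continuous, strictly positive function $\psi$ of period $\log 9$ such that
$$F_n(S)=n^{\delta/2}\,\psi(\log n)+O(n^{(\delta+1)/4}\log n),\qquad (n\to\infty).$$
\end{mth}

\subsection{A sharp inequality}
The main difficulty lies in part (i) of Theorem \ref{T1}. A fractal wall is far from flat at the microscopic scale, so there is no solvable model to compare with, and even the sign of $F_n$ is unclear. We obtain it from an inequality valid for all weights.

Let $\rho\ge0$ be bounded with compact support, and suppose that $N=\int\rho\,dA$ is a positive integer. Put $U^\rho(z)=\int\log|z-z'|^2\rho(z')\,dA(z')$. For $w\ge 0$ in $L^2(dA)$ define
$$Z(\rho,w)=\frac{e^{\frac12\int U^\rho\rho\,dA}}{N!}\int_{\C^N}\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^N w(z_j)e^{-U^\rho(z_j)}\,dA(z_j).$$

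\begin{mth}\label{T3}
For all such $\rho$ and $w$,
$$Z(\rho,w)\le\Big(\frac{2\pi}N\int w^2\,dA\Big)^{N/2}.$$
The number $2\pi$ cannot be replaced by a smaller number independent of $N$.
\end{mth}

The choice $\rho=n\1_S$, $w=\sqrt n\,\1_S$ gives $F_n(S)\ge0$.

Here is another consequence. Let $p$ be any bounded, compactly supported, symmetric probability density with respect to $dA^{\otimes N}/N!$, and let $R$ be its $1$-point function. Taking $\rho=R$, $w=\sqrt R$ and using Jensen's inequality, we get
\begin{multline}\label{LO}
\Expe\Big[\log p+\sum_{j\ne k}\log\frac1{|z_j-z_k|}\Big]\\
\ge\iint\log\frac1{|z-z'|}\,R(z)R(z')\,dA(z)dA(z')+\frac12\int R\log\frac R{2\pi}\,dA.
\end{multline}
Thus, at the determinantal temperature, the local density approximation is a lower bound for the free energy, with no gradient correction. This is an inequality of Lieb--Oxford type \cite{LO} whose constant is that of the uniform gas.

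\subsection{Comments}
The thermodynamic limit of the planar plasma was established in \cite{SM} and computed at the determinantal temperature in \cite{AJ}. Expansions to order $n$ for general potentials and temperatures are due to Lebl\'e and Serfaty \cite{LS}. Armstrong and Serfaty \cite{AS} proved that the free energy of rectangular boxes is additive up to surface errors. For a free, real-analytic boundary and a connected droplet, the full expansion was recently obtained by Byun, Hedenmalm, Wennman and Yoo \cite{BHWY}. Hard edges with rotational symmetry are treated in \cite{JMP,SF}. Johansson and Viklund \cite{JV} study non-smooth containers for the gas \emph{without} background charge; there all particles accumulate at the wall, and the partition function is a Grunsky determinant.

We have not found Theorem \ref{T3} in the literature. The closest result known to us is Berman's inequality \cite{Bm}, which maximizes $Z(\rho,w)$ over $\rho$ for the single weight $w=(1+|z|^2)^{-1}$. For $N=1$, \eqref{LO} is the logarithmic Hardy--Littlewood--Sobolev inequality \cite{CL}, with a constant which is not optimal for that value of $N$.

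Several ideas in the proofs are borrowed. Passing from one dimension to two by means of a matrix-valued inequality is modelled on Laptev and Weidl \cite{LW}. The scalar case of Lemma \ref{matrix} is a dual form of the lower bound for entropic transport cost which follows from its fluid dynamic formulation \cite{CGP}. Atomization of measures by matching moments is a standard device; see \cite{MMO}. Theorem \ref{T2} is analogous to a result on the heat equation in \cite{FLV}.

Theorems \ref{T1} and \ref{T2} concern constant density only. We do not identify the limit of $F_n/\sqrt n$ for general rectifiable boundaries, and we do not know whether $\psi$ is non-constant. Some hypothesis such as connectedness is needed in (ii): for two disks of area $1/2$, $F_1$ tends to infinity with their distance.

\subsection{Notation}
$D(z,r)$ is the open disk with center $z$ and radius $r$. ``Area'' always refers to $dA$, and $\|\cdot\|$ is the norm in $L^2(dA)$. The letters $c,C$ denote positive constants which may change from line to line. An \emph{$\ell$-wall}, where $\ell\ge2$, is a connected compact set which can be covered by at most $\ell$ disks of radius $1$. Its diameter is at most $2\ell$.

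\section{Some preparations}

\subsection{Outline of strategy}
A change of variables shows that $Z(\rho,w)$ is unchanged when $\rho,w$ are replaced by
\begin{equation}\label{scale}
\rho_\eps(z)=\eps^{-2}\rho(z/\eps),\qquad w_\eps(z)=\eps^{-1}w(z/\eps).
\end{equation}
We may therefore work in microscopic units. For a bounded Borel set $P$ of integer area $N$, put
$$Z(P)=Z(\1_P,\1_P),\qquad F(P)=\frac N2\log2\pi-\log Z(P),$$
with $F(\emptyset)=0$. Then $F_n(S)=F(\sqrt n\,S)$.

In Section \ref{heat} we prove Theorem \ref{T3}. We place many copies of the system on a cylinder and regard the weight as a matrix-valued function of the height. The Gram matrix is then a Gaussian convolution, which can be estimated along the heat flow.

In Section \ref{surf} we prove Theorem \ref{T1}. Part (i) comes from comparing $\1_P$ with the optimal weight, which varies slowly on the unit scale. For part (ii) we show that $F(P)+F(D\setminus P)$ exceeds $F(D)$ by at most a boundary term when $D\supset P$ is a disk and $P$ is a union of lattice squares. Theorem \ref{T3} then lets us discard $F(D\setminus P)$. In Section \ref{snow} we prove a reverse inequality and deduce Theorem \ref{T2}.

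\subsection{Gram determinants}
Write $U=U^\rho$, and let $G_N(W)$ be the Gram determinant of $1,z,\dots,z^{N-1}$ in $L^2(W\,dA)$. By Andr\'eief's identity,
$$Z(\rho,w)=e^{\frac12\int U\rho\,dA}\,G_N(we^{-U}).$$
Since $(1+|z|^2)^{N-1}e^{-U}\in L^2$, the entries of the Gram matrix are bounded linear functionals of $w\in L^2$. Hence $\log Z(\rho,w)$ is increasing and concave in $w$, and
\begin{equation}\label{deriv}
\frac d{ds}\log Z(\rho,w+sv)=\int vB_{w+sv}\,dA,\qquad
B_w(z):=\sup_{\deg p<N}\frac{|p(z)|^2e^{-U(z)}}{\int|p|^2we^{-U}dA}.
\end{equation}
Note that $B_we^{U}$ is the sum of the squared moduli of the orthonormal polynomials, and that $wB_w$ is the $1$-point function. Also, $Z$ is continuous under $L^2$-convergence of $\rho$ and $w$, if $N$ is fixed and the supports stay in a fixed disk.

We shall use Fischer's inequality: the determinant of a positive semi-definite block matrix is at most the product of the determinants of its diagonal blocks.

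Finally put $\calE(\nu,\nu')=\iint_{z\ne z'}\log|z-z'|\,d\nu(z)d\nu'(z')$ and $\calE(\nu)=\calE(\nu,\nu)$. Then
\begin{equation}\label{energy}
Z(\rho,w)=\frac1{N!}\int e^{\calE(\nu)}\prod_j w(z_j)\,dA(z_j),\qquad \nu=\sum_j\delta_{z_j}-\rho\,dA.
\end{equation}
For bounded real densities $\mu$ with compact support and integral zero we have $-\calE(\mu)=\frac18\|\nabla U^\mu\|^2$.

\begin{lem}\label{disk}
If $D$ is a disk of integer area $N$, then $F(D)=O(\sqrt N)$.
\end{lem}

\begin{proof}
For $D=D(0,\sqrt N)$ we have $U=|z|^2+N\log N-N$ on $D$, and the monomials are orthogonal. With $X$ a Poisson variable of mean $N$, this gives
$$\log Z(D)=\sum_{j=0}^{N-1}\log j!-\frac{N^2}2\log N+\frac{3N^2}4+\sum_{j=1}^N\log\Prob(X\ge j).$$
By the asymptotics of the Barnes $G$-function, the first three terms add up to $\frac N2\log 2\pi+O(\log 2N)$. The probabilities in the last sum are bounded below, and $\sum_{j\le N}\Prob(X<j)=\Expe(N-X)_+\le\sqrt N$.
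\end{proof}

This proves the sharpness assertion in Theorem \ref{T3}.

\subsection{Weighted polynomials on thick sets}
We call a bounded Borel set $P$ \emph{thick}, with constant $\kappa$, if
\begin{enumerate}[label=(\alph*)]
\item $|P\cap D(z,r)|\ge r^2/\kappa$ for all $z\in \overline P$ and $0<r\le1$;
\item up to a null set, $P$ is a disjoint union of Borel sets, called \emph{cells}, each of which has diameter at most $\kappa$ and integer area at least $4$.
\end{enumerate}
A finite union of thick sets which overlap in null sets is thick with the same constant. In statements about thick sets, constants may depend on $\kappa$. We write $N=|P|$ and $U=U^{\1_P}$.

\begin{lem}\label{cells}
A connected bounded Borel set of integer area at least $4$ which satisfies (a) is thick, with a constant depending only on the one in (a).
\end{lem}

\begin{proof}
Choose a maximal $r$-separated set of centers in $P$, and divide $P$ into the corresponding Voronoi regions. If there is just one center we are done. Otherwise connectedness and (a) show that each region has area at least $cr$, which is at least $5$ for a suitable constant $r$.

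The graph joining centers at distance less than $2r$ is connected. Take a rooted spanning tree and proceed from the leaves to the root. Each region other than the root hands over to its parent a subset of its original territory, of area equal to the fractional part of its current area. The resulting sets satisfy (b).
\end{proof}

\begin{lem}\label{sup}
If $P$ is thick and $\deg p\le N$, then $|p|^2e^{-U}\le C\int_P|p|^2e^{-U}dA$ everywhere in $\C$. In particular $B_{\1_P}\le C$.
\end{lem}

\begin{proof}
The function $f=|p|^2e^{-U}$ is bounded, and it is subharmonic off $\overline P$. Hence it attains its maximum, say $1$, at a point $z_0\in\overline P$. In $D(z_0,1)$ write $U=U_0+2\operatorname{Re}h$, where $U_0$ is the potential of $P\cap D(z_0,1)$ and $h$ is holomorphic. There $U_0$ and $\nabla U_0$ are bounded by absolute constants, and hence so is $pe^{-h}$. Cauchy's estimate gives $f\ge1/2$ on a disk $D(z_0,c)$. Now apply (a).
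\end{proof}

\begin{lem}\label{atom}
Let $P$ be thick and put $d_P=\dist(\cdot,P)$. There is a random monic polynomial $q$ of degree $N$ such that $\phi=\log|q|^2-U$ satisfies
$$\phi\le C(1+d_P)^{-2},\qquad \Expe\,\phi\ge-C(1+d_P)^{-2}\qquad\text{on }\C.$$
To each cell $E$ correspond $|E|$ zeros of $q$, which lie within distance $C$ of $E$. For every zero $z_0$ we have $e^{\phi(z)}\le C|z-z_0|^2$.
\end{lem}

\begin{proof}
Let $E$ be a cell of area $k$, so that $4\le k\le\kappa^2$, and place the origin in $E$. Let $q_E$ be the monic polynomial of degree $k$ whose zeros have power sums $\int_Ez^j\,dA$ for $1\le j\le k$. By Newton's identities its coefficients are bounded. If $|t|=1$, the zeros of $q_E+t$ are therefore bounded, and they have the same power sums as before for $j\le3$.

Put $\phi_E=\log|q_E+t|^2-U^{\1_E}$. Expansion at infinity gives $|\phi_E(z)|\le C|z|^{-4}$ for $|z|\ge C$. Moreover $e^{\phi_E(z)}\le C\min(1,|z-z_0|^2)$ for every zero $z_0$ of $q_E+t$. If $t$ is uniform on the unit circle, then $\Expe\log|q_E+t|\ge0$, and so $\Expe\,\phi_E\ge-C(1+|z|)^{-4}$ everywhere.

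Let $q$ be the product of the polynomials $q_E+t$ over all cells. Since a disk of radius $1$ meets boundedly many cells, the estimates follow by summation.
\end{proof}

\section{Heat flow and matrix weights}\label{heat}

\subsection{Basic definitions}
Fix $\tau>0$ and a real diagonal $M\times M$ matrix $J$ with $\Tr J=0$. A \emph{matrix weight} is a function $h$ on $\R$, locally of Sobolev class $H^1$, with positive definite $M\times M$ values, such that
$$h(s+\tau)=e^{\tau J/2}h(s)e^{\tau J/2}.$$
Matrix weights grow at most exponentially. If $h$ and $\Omega$ are matrix weights, then $\det h$ is $\tau$-periodic, and so is the trace of any product of $h^{-1}h'$, $h^{-1}\Omega$ and their derivatives. We write $\langle\cdot\rangle$ for the mean over a period.

Let $\Omega_t$ be the convolution of $\Omega$ with the centered Gaussian density of variance $t$. This is again a matrix weight, and $\d_t\Omega_t=\frac12\Omega_t''$.

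\subsection{Monotonicity}

\begin{lem}\label{matrix}
If $\Omega$ and $h$ are smooth matrix weights, then
$$\langle\log\det\Omega_1\rangle\le\Big\langle\frac12\Tr(h^{-1}h')^2+\log\det h+\frac12\Tr(h^{-1}\Omega)^2-\frac M2\Big\rangle.$$
\end{lem}

\begin{proof}
For $0\le t<1$ and a matrix weight $h$, write $X=h^{-1}h'$ and $V=h^{-1}\Omega_t$, and put
$$\calA_t(h)=\Big\langle\frac{1-t}2\Tr X^2+\log\det h+\frac12\Tr V^2-\frac M2\Big\rangle,\qquad \alpha(t)=\inf_h\calA_t(h).$$
We have $\Tr X^2\ge0$. In terms of the eigenvalues $v_j>0$ of $V$, the other terms add up to
\begin{equation}\label{pot}
\log\det\Omega_t+\sum_j\Big(\frac{v_j^2-1}2-\log v_j\Big)\ge\log\det\Omega_t.
\end{equation}
Thus $\alpha(t)\ge\langle\log\det\Omega_t\rangle$. It suffices to prove that $\alpha$ is non-increasing, for then we can let $t\to1$.

We first note that the infimum is attained. The quantity $\Tr X^2$ is the squared speed of $h$ in the standard complete Riemannian metric on positive definite matrices, and \eqref{pot} is a proper function of $h(s)$. So a bound on $\calA_t(h)$ confines $h([0,\tau])$ to a compact set of positive definite matrices and bounds $h$ in $H^1(0,\tau)$, uniformly for $t\le t_1<1$. Since the integrand is convex in $h'$, the direct method gives a minimizer. The same uniform bounds show that $\alpha$ is Lipschitz on $[0,t_1]$.

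Let $h$ be a minimizer. A variation $\dot h=h\eta$ gives $\dot X=\eta'+X\eta-\eta X$ and $\dot V=-\eta V$. Hence
$$\big\langle\Tr\big[(1-t)X\eta'+(1-V^2)\eta\big]\big\rangle=0.$$
This holds for Hermitian $\dot h$, and so for all $\dot h$ by complex linearity. Therefore
\begin{equation}\label{EL}
(1-t)X'=1-V^2,
\end{equation}
and in particular $h$ is smooth.

Suppose that $\alpha$ is differentiable at $t\in(0,1)$. The function $r\mapsto\calA_r(h)-\alpha(r)$ is non-negative and vanishes at $t$, so
$$2\alpha'(t)=\big\langle\Tr(Vh^{-1}\Omega_t'')-\Tr X^2\big\rangle.$$
From $\Omega_t=hV$ we get $h^{-1}\Omega_t''=(X'+X^2)V+2XV'+V''$. Integrating by parts in the terms with $X'$ and $V''$, we find
$$\big\langle\Tr(Vh^{-1}\Omega_t'')\big\rangle=\big\langle\Tr (X^2V^2)-\Tr\big(V'(V'+XV-VX)\big)\big\rangle.$$
Differentiation of $hV=V^*h$ shows that $V'+XV-VX=h^{-1}(V')^*h$. The last trace is thus the squared Hilbert--Schmidt norm of $h^{1/2}V'h^{-1/2}$. Using \eqref{EL}, we conclude that
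$$2\alpha'(t)\le\big\langle\Tr X^2(V^2-1)\big\rangle=-\frac{1-t}3\big\langle(\Tr X^3)'\big\rangle=0.\qedhere$$\end{proof}

\subsection{Periodic weights on a cylinder}
Fix $a>0$ and a positive integer $N$, and put $Y=Na/2$. A function of $z=x+iy$ is called \emph{periodic} if it has periods $2\pi/a$ and $iY$. A period rectangle has area $N$, and $\Av$ denotes the mean over it.

Let $k$ and $l$ run through the $M$ numbers $-a\frac{M-1}2,\dots,a\frac{M-1}2$, spaced by $a$. Given smooth real periodic functions $u$ and $\omega\ge0$, and $\xi\in\R$, let
$$\Gamma_M(\xi)=\det\Big(\int_{|x|<\pi/a}e^{-ikz}\,\overline{e^{-ilz}}\;e^{-(2y-\xi)^2/2}\,\omega e^{-u}\,dA\Big)_{k,l}.$$

\begin{lem}\label{cyl}
Suppose that $\Av u=0$ and $\Av\omega^2=1$. Then, as $M\to\infty$,
$$\frac1{2Y}\int_{-Y}^{Y}\log\Gamma_M(\xi)\,d\xi\le\frac{a^2(M^3-M)}{24}+M\log\frac{\sqrt{2\pi}}a+\frac M8\Av|\nabla u|^2+o(M).$$
\end{lem}

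\begin{proof}
We prove the estimate for strictly positive $\omega$, not necessarily normalized, with the extra term $\frac M2(\Av\omega^2-1)$ on the right. The lemma follows on adding a small constant to $\omega$, since this increases $\Gamma_M$.

Let $J=\operatorname{diag}(k)$, so that $\Tr J^2=a^2(M^3-M)/12$. For smooth periodic $f$, let $T[f]$ be the $y$-dependent Toeplitz matrix
$$T[f]_{kl}=\frac a{2\pi}\int_{-\pi/a}^{\pi/a}e^{-i(k-l)x}f(x+iy)\,dx.$$
Put $H=T[e^{-u}]$, $s=2y$ and $\tau=2Y$. Then
$$\Omega(s)=e^{yJ}T[\omega e^{-u}]e^{yJ},\qquad h(s)=e^{yJ}He^{yJ}$$
are smooth matrix weights, and $\Gamma_M(\xi)=(\sqrt{2\pi}/a)^M\det\Omega_1(\xi)$. We evaluate the right side in Lemma \ref{matrix}.

With $A=H^{-1}JH$ we have $4\Tr(h^{-1}h')^2=\Tr(A+J+H^{-1}H_y)^2$. The cross term is $2\Tr J(H_yH^{-1}+H^{-1}H_y)$. It vanishes, because reflection of matrices in the antidiagonal preserves traces, reverses products, fixes Toeplitz matrices and sends $J$ to $-J$. Also $\Tr(A+J)^2=4\Tr J^2-\Tr(A-J)^2$ and $A-J=-iH^{-1}H_x$. Hence
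$$\Tr(h^{-1}h')^2=\Tr J^2+\tfrac14\Tr(H^{-1}H_x)^2+\tfrac14\Tr(H^{-1}H_y)^2.$$

For smooth $f_1,f_2$, the Hilbert--Schmidt norm of $T[f_1]T[f_2]-T[f_1f_2]$ is bounded in $M$ and $y$. So is the operator norm of $H^{-1}$. It follows that $H^{-1}T[fe^{-u}]-T[f]$ has bounded Hilbert--Schmidt norm, and that
$$\big\langle\Tr(H^{-1}T[fe^{-u}])^2\big\rangle=M\Av f^2+o(M).$$
We use this for $f=u_x$, $u_y$ and $\omega$. Finally, Szeg\H{o}'s first limit theorem gives $\langle\log\det h\rangle=-M\Av u+o(M)=o(M)$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
By monotone convergence and continuity, we may assume that $\rho$ and $w\not\equiv0$ are smooth with compact support. By homogeneity we may assume that $\int w^2dA=N$. Write $U=U^\rho$ and $E_0=\frac12\int U\rho\,dA$.

\smallskip\noindent\emph{Step 1: the periodic data.}
We have
$$\log|2\sin(az/2)|^2=a|y|+b(z),\qquad b(z):=\log|1-e^{iax-a|y|}|^2.$$
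The formula
$$g(z)=\sum_{j\in\Z}b(z-ijY)+a\Big(|y|-\frac{y^2}Y-\frac Y6\Big),\qquad (|y|\le Y),$$
defines a periodic function with $\Av g=0$. Its Laplacian consists of unit point masses at the periods and the constant density $-1/N$. Near the origin,
$$g(z)=\log|az|^2+2b_0-aY/6+O(|z|),\qquad b_0:=\sum_{j\ge1}b(ijY).$$

For small $\eps>0$, with the notation \eqref{scale}, let $u(z)=\int g(z-z')\rho_\eps(z')\,dA(z')$, and let $\omega$ be the sum of the translates of $w_\eps$ by the periods. Then $\Av u=0$ and $\Av\omega^2=1$. For bounded $\zeta$,
$$u(\eps\zeta)=U(\zeta)+2N\lambda+O(\eps),\qquad \lambda:=\log(a\eps)+b_0-\frac{a^2N}{24}.$$
Here and below the $O$-constants may depend on $a,\rho,w$. Integration by parts gives
\begin{equation}\label{dir}
\frac N8\Av|\nabla u|^2=-\frac12\int u\rho_\eps\,dA=-E_0-N^2\lambda+O(\eps).
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound for $\Gamma_M$.}
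Let $M=mN$ with $m$ odd, and let $|\xi|\le Y$. By Andr\'eief's identity,
$$\Gamma_M(\xi)=\frac1{M!}\int\prod_{\mu<\nu}\Big|2\sin\frac{a(z_\mu-z_\nu)}2\Big|^2\prod_\mu e^{-(2y_\mu-\xi)^2/2}(\omega e^{-u})(z_\mu)\,dA(z_\mu).$$
We keep only the configurations which have, for each integer $j$ with $|j|\le(m-1)/2$, a cluster of $N$ points $ijY+\eps\zeta$ with $\zeta\in\operatorname{supp}w$. There are $M!/(N!)^m$ ways to assign the points to the clusters. We split the integrand into three parts.

First take the interactions inside one cluster, the corresponding factors $\omega e^{-u}\,dA$, and one factor $1/N!$. These integrate to
$$Z(\rho,w)\,e^{-E_0}(a\eps)^{N(N-1)}\eps^Ne^{-2N^2\lambda+O(\eps)}.$$

Next, the terms $b(z_\mu-z_\nu)$ with $z_\mu,z_\nu$ in different clusters add up to $mN^2b_0+O(1+m\eps)$, since $b$ and its gradient decay exponentially in $|y|$.

Finally, in the sum of the terms $a|y_\mu-y_\nu|$ over the same pairs, the ordinate of a point in cluster $j$ has coefficient $2jNa=4jY$. Adding the Gaussian exponents and summing over all points, we obtain
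$$\sum\Big(4jYy-\frac{(2y-\xi)^2}2\Big)=\frac{a^2N^3(m^3-m)}{24}-\frac{M\xi^2}2+O(m\eps),$$
where we used $4jYy-2y^2=2j^2Y^2-2(y-jY)^2$ and $\sum j=0$.

The mean of $\xi^2/2$ over $[-Y,Y]$ is $a^2N^2/24$. So the mean of $\log\Gamma_M(\xi)$ is at least
\begin{equation}\label{low}
\frac{a^2M^3}{24}+m\Big(\log Z(\rho,w)-E_0-N\log a-N^2\lambda-\frac{a^2N^3}{24}\Big)-O(1+m\eps).
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
By Lemma \ref{cyl} and \eqref{dir}, the same mean is at most
$$\frac{a^2M^3}{24}+m\Big(\frac N2\log2\pi-E_0-N\log a-N^2\lambda-\frac{a^2N}{24}+O(\eps)\Big)+o(m).$$
Compare this with \eqref{low}, and let first $m\to\infty$ and then $\eps\to0$. The result is
$$\log Z(\rho,w)\le\frac N2\log2\pi+\frac{a^2(N^3-N)}{24}.$$
It remains to let $a\to0$. \qed

\section{The size of the surface term}\label{surf}

\subsection{The lower bound}
The next lemma says that a function with $\Delta\log w\ge-1$ cannot be close to a non-trivial indicator function. The argument is a version of De Giorgi's isoperimetric lemma.

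\begin{lem}\label{giorgi}
Let $w>0$ be of class $C^1$ with $\Delta\log w\ge-1$ in the sense of distributions. Let $P$ be a Borel set, and let $D_1\subset D_2$ be concentric disks of radii $1$ and $2$. Then, with an absolute constant,
$$|D_1\cap P|\cdot|D_1\setminus P|\le C\int_{D_2}(w-\1_P)^2\,dA.$$
\end{lem}

\begin{proof}
Call the last integral $\theta$. We may assume that $\theta\le1$, so that $\int_{D_2}w^2dA\le C$. Test the hypothesis against $\chi^2w^2$, where $\chi$ is a cut-off function supported in $D_2$ and equal to $1$ on $D_1$. This gives
$$\int\chi^2|\nabla w|^2\,dA+\int\chi w\,\nabla\chi\cdot\nabla w\,dA\le2\int\chi^2w^2\,dA,$$
whence $\int_{D_1}|\nabla w|^2dA\le C$.

Let $f=\min(1,(3w-1)_+)$. Then $|f-\1_P|\le3|w-\1_P|$. Moreover $\nabla f$ vanishes almost everywhere off the set $\{1/3<w<2/3\}$, which has area at most $9\theta$ in $D_1$. Let $f_0$ be the mean of $f$ over $D_1$. The planar Sobolev--Poincar\'e inequality and Cauchy--Schwarz give
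$$\int_{D_1}(f-f_0)^2dA\le C\Big(\int_{D_1}|\nabla f|\,dA\Big)^2\le C\theta.$$
Thus $|D_1\cap P|\cdot|D_1\setminus P|\le\int_{D_1}(\1_P-f_0)^2dA\le C\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} (i)]
Let $P=\sqrt n\,S$, $N=n$ and $\rho=\1_P$. On the cone of non-negative $L^2$-functions consider
$$\Psi(w)=\log Z(\1_P,w)-\tfrac12\|w\|^2.$$
Theorem \ref{T3} shows that $\Psi(w)\to-\infty$ as $\|w\|\to\infty$, and that
$$\Psi(w)\le\frac N2\log2\pi-\frac N2=\Psi(\1_P)+F(P).$$
Being weakly upper semicontinuous, $\Psi$ has a maximizer $w$. Since $\log Z$ is concave in the weight, $\Psi(w)-\Psi(\1_P)\ge\frac12\|w-\1_P\|^2$. Therefore
$$\|w-\1_P\|^2\le2F(P).$$

By \eqref{deriv}, variations with $v\ge0$ give $w\ge B_w>0$, and the variations $v=\pm w$ then give $w=B_w$. It follows that $w$ is $C^1$ and that $\Delta\log w\ge-\Delta U\ge-1$.

Now apply Lemma \ref{giorgi} and integrate over the center of the disks. The right side becomes $C\|w-\1_P\|^2$. The left side becomes
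$$\int_P\int_{\C\setminus P}|D(z,1)\cap D(z',1)|\,dA(z')dA(z)\ge c\int_P|D(z,1)\setminus P|\,dA(z),$$
and the last integral equals $\Theta_S(n^{-1/2})$.
\end{proof}

\subsection{Cutting along a wall}
We say that $P_1$ and $P_2$ are \emph{separated by the $\ell$-wall $\Sigma$} if there are disjoint bounded open sets $W_1,W_2$ with
$$P_j\subset\overline{W_j},\qquad \d W_j\subset\Sigma,\qquad |\d W_j|=0.$$
In this situation put $d=\dist(\cdot,\Sigma)$ and $W=W_1\cup W_2$. For $z\in W_1$ the disk $D(z,d(z))$ lies in $W_1$, so $d_{P_2}\ge d$ on $W_1$. Likewise $d_{P_1}\ge d$ on $W_2$.

Since $\Sigma$ is connected, for $1\le r\le\ell$ it can be covered by $C\ell/r$ disks of radius $r$. Since $W$ lies in the convex hull of $\Sigma$, we also have $|W|\le C\ell^2$. Hence $|W\cap\{d<r\}|\le Cr\ell$ for all $r\ge1$, which implies
\begin{equation}\label{wall}
\int_W\frac{\log(2+d)}{(1+d)^2}\,dA\le C\ell.
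\end{equation}

\begin{lem}\label{cut}
If two thick sets $P_1,P_2$ are separated by an $\ell$-wall, then
$$F(P_1)+F(P_2)\le F(P_1\cup P_2)+C\ell.$$
\end{lem}

\begin{proof}
Let $P=P_1\cup P_2$. Let $N_j,U_j,q_j,\phi_j$ correspond to $P_j$ as in Lemma \ref{atom}, with $q_1$ and $q_2$ independent. Their resultant satisfies
$$\log|\Res(q_1,q_2)|^2=\sum_{q_2(z)=0}\phi_1(z)+\int_{P_1}\phi_2\,dA+\int_{P_1}U_2\,dA.$$
By Lemma \ref{atom} and \eqref{wall}, the first two terms on the right have expectation at least $-C\ell$. So we can fix $q_1,q_2$ with
$$\log|\Res(q_1,q_2)|^2\ge\int_{P_1}U_2\,dA-C\ell.$$

The polynomials $q_2z^j$ $(j<N_1)$ and $q_1z^j$ $(j<N_2)$ form a basis for the polynomials of degree less than $N_1+N_2$. Its determinant relative to the monomials is $\pm\Res(q_1,q_2)$. Fischer's inequality gives
$$|\Res(q_1,q_2)|^2\,G_{N_1+N_2}(\1_Pe^{-U_1-U_2})\le G_{N_1}(\1_Pe^{\phi_2-U_1})\,G_{N_2}(\1_Pe^{\phi_1-U_2}),$$
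and therefore
\begin{equation}\label{fis}
Z(P)\le e^{C\ell}\,Z(\1_{P_1},\1_Pe^{\phi_2})\,Z(\1_{P_2},\1_Pe^{\phi_1}).
\end{equation}

Consider the factor with $\rho=\1_{P_1}$. Almost everywhere we have
$$\1_Pe^{\phi_2}\le\1_{P_1}+v,\qquad v:=C_0(1+d)^{-2}\1_{W_1}+C_0\1_{W_2},$$
for a constant $C_0\ge1$. Write $B^s=B_{\1_{P_1}+sv}$. By Lemma \ref{sup}, $B^s\le B^0\le C$. For $z\in W_2$, any function $|p|^2e^{-U_1}$ is subharmonic in $D(z,d(z))\subset W_2$, so that also $B^s(z)\le1/(s\,d(z)^2)$. Thus
$$\int_0^1vB^s\,ds\le C\,\frac{\log(2+d)}{(1+d)^2}\qquad\text{on }W.$$
By \eqref{deriv} and \eqref{wall}, $Z(\1_{P_1},\1_{P_1}+v)\le e^{C\ell}Z(P_1)$. The other factor in \eqref{fis} is estimated in the same way.
\end{proof}

\subsection{The upper bound}
Part (ii) of Theorem \ref{T1} is a special case of the following lemma, in which $P$ need not be thick.

\begin{lem}\label{upper}
Let $P$ be a bounded Borel set of integer area whose boundary is contained in an $\ell$-wall $\Sigma$. Then $F(P)\le C\ell$ with an absolute constant.
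\end{lem}

\begin{proof}
Tile the plane by a lattice of closed squares of area $4$. At most $C\ell$ squares meet $\Sigma$, and their union $\Sigma_0$ is connected. Every other square lies in the interior or in the exterior of $P$. Let $P'$ be the union of those which lie in the interior. Then $P'$ is thick, $\d P'\subset\Sigma_0$, and $P\setminus P'\subset\Sigma_0$.

Choose a closed disk $D$ of integer area and radius $O(\ell)$ which contains the $10$-neighbourhood of $\Sigma_0$. Let $P''$ be the closure of $D\setminus P'$. All components of $P''$ but one are unions of squares. The remaining one therefore has integer area, and Lemma \ref{cells} applies to it. So $P''$ is thick with an absolute constant.

The sets $P'$ and $P''$ are separated by the $C\ell$-wall formed by $\Sigma_0$, $\d D$ and a segment joining them. Since $F(P'')\ge0$ by Theorem \ref{T3}, Lemmas \ref{cut} and \ref{disk} give
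$$F(P')\le F(D)+C\ell\le C\ell.$$

It remains to put back $P\setminus P'$, which has integer area at most $C\ell$. Going around a spanning tree, we get a walk of at most $C\ell$ steps between touching squares which visits all squares of $\Sigma_0$. List the squares in the order of first visit. Following this order, cut $P\setminus P'$ into consecutive pieces $E_j$ of area $1$. Then $\sum\diam E_j\le C\ell$.

In the formula \eqref{energy} for $Z(P)$, keep the configurations with exactly one point $z_j$ in each $E_j$. Apply Jensen's inequality, taking the $z_j$ independent and uniform in $E_j$. The measures $\delta_{z_j}-\1_{E_j}dA$ have mean zero, so all cross terms in the energy drop out. We obtain
\begin{align*}
\log Z(P)&\ge\log Z(P')-\sum_j\calE(\1_{E_j})\\
&\ge\log Z(P')-\sum_j\log\diam E_j\ge\log Z(P')-C\ell.
\end{align*}
Hence $F(P)\le F(P')+C\ell$.
\end{proof}

\subsection{Proof of the corollary}
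Write $r=n^{-1/2}$.

(a) Let $\chi_r$ be a standard mollifier supported in $D(0,r)$. Since $\nabla\chi_r$ has integral zero and is bounded by $Cr^{-3}$,
$$\int|\nabla(\1_S*\chi_r)|\,dA\le Cr\,\Theta_S(r)\le CF_n(S)/\sqrt n.$$
The claim follows from the lower semicontinuity of the total variation.

(b) If $S$ is a quasidisk and $r\le1$, every disk $D(\zeta,r/2)$ with $\zeta\in\d S$ contains a disk of radius $cr$ in $S$ and another one in $\C\setminus S$. Letting $\zeta$ run through a maximal $r$-separated subset of $\d S$, we get $\Theta_S(r)\ge c\,\calN_S(r)$. Theorem \ref{T1} now gives the comparison, and with it the statement on dimensions. Finally, a Jordan curve is rectifiable precisely when its covering numbers are $O(1/r)$. \qed

\section{The snowflake}\label{snow}

\subsection{The mean potential}
For a thick set $P$, let $R=\1_PB_{\1_P}$ be the $1$-point function. Let $\mu=R-\1_P$ be the mean net charge, and $\Phi=U^\mu$ its potential. By Lemma \ref{sup}, $|\mu|\le C$.

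\begin{lem}\label{meanpot}
Let $P$ be thick. Then $\|\nabla\Phi\|^2\le8F(P)$. Moreover, if $\ell\ge2$ and $\diam(P\cup\{z\})\le2\ell$, then $|\Phi(z)|\le C\log\ell$.
\end{lem}

\begin{proof}
The measure $\nu$ in \eqref{energy} has mean $\mu\,dA$. By Jensen's inequality,
$$\log\frac{Z(R,\1_P)}{Z(P)}=\log\Expe\,e^{\calE(\nu-\mu)-\calE(\nu)}\ge-\calE(\mu)=\frac18\|\nabla\Phi\|^2.$$
By Theorem \ref{T3} the left side is at most $F(P)$. This proves the first claim.

Let $\gamma_j$ be the squared norm of the $j$th monic orthogonal polynomial $p_j$ for the weight $\1_Pe^{-U}$. Lemma \ref{atom} gives $\gamma_N\le CN\le C\ell^2$. Apply Lemma \ref{sup} to $(\zeta-\zeta_0)p_{N-1}(\zeta)$ with $\zeta_0\in P$, and let $\zeta\to\infty$. This gives $\gamma_{N-1}\ge c\ell^{-2}$.

The formula for the $1$-point function of $N+1$ particles reads
$$\Expe\prod_{j=1}^N|z-z_j|^2=\gamma_N\sum_{j=0}^{N}\frac{|p_j(z)|^2}{\gamma_j}.$$
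So Jensen's inequality and Lemma \ref{sup} yield $e^{\Phi(z)}\le C\gamma_N\le C\ell^2$.

For the lower bound, use the basis consisting of $(\zeta-z)\zeta^j$, $j\le N-2$, and a polynomial $p$ of degree less than $N$ with $p(z)=1$. Its determinant has modulus $1$. Apply Fischer's inequality with the weight $\1_Pe^{-U}/(1+|\zeta-z|^2)$, and optimize over $p$. We get
$$\Expe\prod_{j=1}^N\frac1{1+|z-z_j|^2}\le\frac{e^{-U(z)}}{\gamma_{N-1}B_{\1_P}(z)}.$$
By Jensen's inequality again,
$$\Phi(z)\ge\log\big(\gamma_{N-1}B_{\1_P}(z)\big)-\int\log(1+|z-\zeta|^{-2})R(\zeta)\,dA(\zeta).$$
The integral is at most $C\log\ell$, since $R\le C$. Now choose $q$ in Lemma \ref{atom} with $\phi(z)\ge-C$, and let $z_0$ be one of its zeros. The trial polynomial $q(\zeta)/(\zeta-z_0)$ shows that $B_{\1_P}(z)\ge c\ell^{-4}$.
\end{proof}

\subsection{Gluing}

\begin{lem}\label{glue}
If two thick sets $P_1,P_2$ are separated by an $\ell$-wall, then
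$$|F(P_1\cup P_2)-F(P_1)-F(P_2)|\le C\big(\ell+\sqrt{\ell F(P_2)}\big)\log\ell.$$
\end{lem}

\begin{proof}
One inequality is contained in Lemma \ref{cut}. For the other, keep in $Z(P_1\cup P_2)$ the configurations with $|P_j|$ points in $P_j$. Jensen's inequality for the product of the two Gibbs measures gives
$$\log Z(P_1\cup P_2)\ge\log Z(P_1)+\log Z(P_2)+\int\Phi_1\mu_2\,dA.$$
In $W_2$ the function $\Phi_1$ is harmonic, and it is bounded by $C\log\ell$ by Lemma \ref{meanpot}. Let $\chi=\min(1,(d-1)_+)\1_{W_2}$. Then $|\nabla(\chi\Phi_1)|\le C(1+d)^{-1}\log\ell$. Since $\mu_2=\Delta\Phi_2$ is bounded, \eqref{wall} and Lemma \ref{meanpot} give
\begin{gather*}
\Big|\int(1-\chi)\Phi_1\mu_2\,dA\Big|\le C\ell\log\ell,\\
\Big|\int\chi\Phi_1\mu_2\,dA\Big|\le\|\nabla(\chi\Phi_1)\|\,\|\nabla\Phi_2\|\le C\sqrt{\ell F(P_2)}\,\log\ell.\qedhere
\end{gather*}
\end{proof}

The pieces of a snowflake do not have integer area. The next lemma allows us to round off.

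\begin{lem}\label{round}
Let $P,P'\subset D(0,L)$, $L\ge2$, be thick with constant $\kappa$. If their symmetric difference can be covered by at most $\kappa$ disks of radius $1$, then
$$F(P')\le F(P)+C\big(L+\sqrt{F(P)}\big)\log L.$$
\end{lem}

\begin{proof}
Adjoin to each set a disk of bounded integer area at least $4$, located in $D(0,CL)\setminus D(0,2L)$, so that the total areas become equal. By Lemma \ref{glue} this changes $F$ by $O(L\log L)$. So we may assume that $|P|=|P'|$.

By monotonicity in the weight, \eqref{deriv} and Lemma \ref{sup},
$$\log Z(\1_{P'},\1_P)\le\log Z(\1_{P'},\1_{P\cup P'})\le\log Z(P')+C.$$
Put $\sigma=\1_P-\1_{P'}$, and note that $0\le-\calE(\sigma)\le C\log L$. By Jensen's inequality,
$$\log Z(\1_{P'},\1_P)\ge\log Z(P)+2\calE(\mu,\sigma)+\calE(\sigma).$$
Finally $|\calE(\mu,\sigma)|\le C\sqrt{F(P)\log L}$, by Cauchy--Schwarz and Lemma \ref{meanpot}.
\end{proof}

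\subsection{Proof of Theorem \ref{T2}}
Take the Koch curve over $[0,1]$ in the upper half-plane, and put $z_*=\frac12-\frac i{2\sqrt3}$. Let $K$ be the closed region bounded by this curve and the segments from $z_*$ to $0$ and to $1$. It lies in the rhombus $\Lambda$ with vertices $0,z_*,1,\bar z_*$. The snowflake is the union of $K$ and its rotations by $\pm2\pi/3$ about $z_*$, and the three corresponding rhombi have disjoint interiors.

Let $s_1,\dots,s_4$ be the orientation-preserving similarities of ratio $1/3$ which map the curve onto its four consecutive parts. Then $s_2z_*=s_3z_*$ and
\begin{equation}\label{self}
K=\Lambda_0\cup s_1K\cup\dots\cup s_4K,
\end{equation}
where $\Lambda_0$ is the rhombus with vertices $z_*,s_1z_*,s_2z_*,s_4z_*$. The rhombi $\Lambda_0,s_1\Lambda,\dots,s_4\Lambda$ have disjoint interiors, and their boundaries form a connected set.

Iterating \eqref{self}, we see that for $0<r\le1$ each point of $K$ lies in a copy of $K$ of diameter between $cr$ and $r$, or in a copy of $\Lambda_0$ of diameter at least $cr$. Hence the dilates $LK$, $L\ge1$, satisfy condition (a) uniformly.

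For large $L$, let $K_L$ be obtained from $LK$ by removing an open disk whose area is the fractional part of $|LK|$. We center the disk at $L$ times a fixed interior point of $K$. By Lemma \ref{cells}, $K_L$ is thick, uniformly in $L$. Put $f(L)=F(K_L)$. We round off $L\Lambda_0$ in the same way; by Lemma \ref{upper}, the resulting set has $F=O(L)$.

The Koch curve is covered by $O(r^{-\delta})$ disks of radius $r$. So Lemma \ref{upper} also gives $F=O(L^\delta)$ for every set considered below, once we join the small holes to the rest of the boundary by segments.

Dilate \eqref{self} by $L$ and round off the five pieces. Any one of them is separated from any union of the others by the $CL$-wall formed by the boundaries of the rhombi. The union of all five differs from $K_L$ only in six disks of radius $1$. Lemmas \ref{glue} and \ref{round} thus give
$$f(L)=4f(L/3)+O(e(L)),\qquad e(L):=L^{(\delta+1)/2}\log L.$$
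Since $3^\delta=4$ and $\delta>1$, the limit $f_*(L)=\lim_{k\to\infty}(3^kL)^{-\delta}f(3^kL)$ exists, satisfies $f_*(3L)=f_*(L)$, and
\begin{equation}\label{fL}
f(L)=L^\delta f_*(L)+O(e(L)).
\end{equation}

The function $f$ is continuous except where $|LK|$ is an integer. At such a point it has one-sided limits, which differ by $O(e(L))$ by Lemma \ref{round}. Applying \eqref{fL} near $3^kL$, we see that the oscillation of $f_*$ at $L$ is $O((3^kL)^{-\delta}e(3^kL))$ for all large $k$. Hence $f_*$ is continuous.

Finally, $\sqrt n\,S$ consists of three copies of $LK$, where $L=c_0\sqrt n$ and $c_0=(3|K|)^{-1/2}$. It is thick by Lemma \ref{cells}. One more application of Lemmas \ref{glue} and \ref{round} gives $F_n(S)=3f(L)+O(e(L))$. This is the asserted formula, with
$$\psi(t)=3c_0^\delta f_*(c_0e^{t/2}).$$

The snowflake is a quasidisk with $\calN_S(r)\asymp r^{-\delta}$, so the corollary shows that $\psi(\log n)\ge c>0$ for large $n$. These values of $\log n$ are dense modulo $\log9$, and therefore $\psi\ge c$ everywhere. \qed

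\end{document}
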